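\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{\bf A Direct Convergence Proof for $n$-Step Temporal
Difference Learning with Optimal $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the SDPSA algorithm of Mandal and Bhatnagar, which tunes the
parameter $n$ of $n$-step temporal difference learning by a one-simulation
gradient search. Their main theorem states that the iterates almost surely
approach an internally chain transitive set of a differential inclusion.
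We give an elementary proof that also identifies the set. The objective has a
closed form, and is either identically zero or strictly increasing. In the
latter case each pair of updates drifts downwards, so the iterates converge to
the global minimizer $n=1$, for every fixed perturbation size. No limit theory
for differential equations or inclusions is used. The proof covers the algorithm
as specified by its pseudocode, and an online form that keeps one running average
for each sign of the perturbation. The online recursions as originally printed
share one average between the two signs. For these we show by an example that
the statement is false.
\end{abstract}

\section{Introduction}

In reinforcement learning, $n$-step temporal difference (TD) learning evaluates
a policy by combining $n$ observed rewards with the current value estimate at
the state then reached \cite{SB}. Its performance depends on $n$, which one may
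therefore try to learn from data. Simultaneous perturbation stochastic
approximation suits this task, as it needs only noisy values of the objective.
It can be run with one measurement per update \cite{Spall} and with
deterministic perturbations \cite{BFMW}.

Mandal and Bhatnagar \cite{MB} combine these ideas in their Simultaneous
Deterministic Perturbation Stochastic Approximation (SDPSA) algorithm, whose
objective $J(n)$ is the long-run variance of the $n$-step return. Their main
theorem \cite[Theorem~3]{MB} asserts almost sure convergence to an internally
chain transitive set of a differential inclusion (DI). Their argument uses the
two-timescale ordinary differential equation (ODE) method \cite{Borkar}, a Taylor
expansion of $J$, a verification that the convexified drift is a Marchaud map,
and the limit set theorem of Bena\"{\i}m, Hofbauer and Sorin \cite{BHS}. We know
of no other proof. The general results on two-timescale schemes with Markov
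noise in \cite{KB,MCLZ} also go through limiting dynamical systems.

We instead compute $J$. The computation is of a familiar kind, going back to
work on the variance of discounted returns \cite{Sobel}. The closest earlier
formula is the variance model for averages of $n$-step returns due to Daley,
White and Machado \cite{DWM}, which extends \cite{KNT}; see also \cite{PS}.
There, equal variances and equal correlations of the TD errors are modelling
assumptions. For the objective of \cite{MB} they hold exactly, with correlation
zero. Hence $J$ is monotone, and only the sign of a finite difference of $J$
matters. The discontinuities of $\dot J$, which motivate the DI, play no role.
Our contributions are as follows.
\begin{enumerate}
\item We prove the theorem for the SDPSA algorithm \cite[Algorithm~2]{MB} under
the hypotheses of \cite{MB}, from one variance identity and one inequality for
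two consecutive updates. We obtain more: $n_m\to1$ unless $J\equiv0$.
\item We prove the same for an online form, in which the value function, the
cost and $n$ are all learned from a single trajectory. The only outside results
used are the convergence of $L^2$-bounded martingales and the convergence of a
finite ergodic chain to its stationary distribution.
\item Our online form differs from the printed recursions \cite[(7)--(9)]{MB} in
keeping two cost averages instead of one. We show that a change is necessary:
read literally, those recursions do not satisfy the theorem.
\end{enumerate}

The devices used for the online form are standard. Separate averages for the two
perturbed parameters appear in the two-simulation schemes of \cite{BFMW}. The
maximum-norm argument for the values follows \cite{JJS,Tsitsiklis}. Markov noise
is handled by conditioning on an earlier time, as in \cite{BRS}, and convergent
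noise series are treated pathwise, as in \cite{KC}.

\section{The Methodology}

This section recalls the setting of \cite{MB} and specifies the recursions.

\subsection{$n$-step TD and its Objective}

Under the given policy, the states $\{S_m\}$ form an ergodic (irreducible and
aperiodic) Markov chain on a finite set $S$, with stationary distribution $d$.
The rewards are $R_m=R(S_{m-1},S_m)$ and the discount factor is
$\gamma\in(0,1)$. Write $\E_s$ for expectation given $S_0=s$, and $\|\cdot\|$
for the maximum norm. The value function $V$ solves the Bellman equation
$V(s)=\E_s[R_1+\gamma V(S_1)]$.

Let $D=\{1,\dots,L\}$ with $L\ge2$, let $\bar D=[1,L]$, and let
$\bar\Gamma(x)=\min(L,\max(x,1))$. For $k\in D$, the $k$-step return from time
$m$ with value estimate $v$ is
\[
G_m^k(v)=\sum_{j=1}^k\gamma^{j-1}R_{m+j}+\gamma^k v(S_{m+k}).
\]
For $x=k+t$, with $k\in D$, $k<L$ and $t\in[0,1]$, put
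\[
G_m^x(v)=(1-\theta)\,G_m^k(v)+\theta\, G_m^{k+1}(v).
\]
Two choices of $\theta$ occur in \cite{MB}. We treat both, and label them by the
exponent $q$ for which $\E[\theta^2]=t^q$.
\begin{itemize}
\item \emph{Random projection} ($q=1$): $\theta=I\{U_m<t\}$. Here $U_m$ is
uniform on $(0,1)$, and independent of the chain and of all earlier iterations.
Thus one uses the return of integer length $\Gamma_m(x)=k+\theta$.
\item \emph{Convex combination} ($q=2$): $\theta=t$.
\end{itemize}
The objective is the stationary mean squared error of the return at the
converged value function:
\begin{equation}\label{eq:J}
J(x)=\sum_s d(s)\,\E_s[M_0(x)^2],\qquad
\text{where } M_m(x)=G_m^x(V)-V(S_m).
\end{equation}
For $q=2$ this is the function studied in \cite[Lemma~1]{MB}. Its values on $D$
do not depend on $q$.

\subsection{The SDPSA Algorithm}

Fix any $\delta>0$ and let $\Delta_m=(-1)^m$. As in \cite{MB}, the step-sizes
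are positive numbers with
\begin{equation}\label{eq:steps}
\sum_m a_m=\sum_m b_m=\infty,\quad \sum_m(a_m^2+b_m^2)<\infty,\quad
\frac{a_{m+1}}{a_m}\to1,\quad \frac{a_m}{b_m}\to0.
\end{equation}
By the last two conditions, $\sum a_m$ and $\sum b_m$ still diverge when
restricted to even $m$ or to odd $m$. All initial values are arbitrary and
deterministic, with $n_0\in\bar D$. The parameter update is
\begin{equation}\label{eq:n}
n_{m+1}=\bar\Gamma(n_m-w_m),\qquad w_m=\frac{a_mY_{m+1}}{\delta\Delta_m},
\end{equation}
where $Y_{m+1}$ estimates the cost at the perturbed parameter
$x_m=\bar\Gamma(n_m+\delta\Delta_m)$. We consider two ways of producing this
estimate.

\medskip\noindent\emph{Nested form.}
Algorithm~2 of \cite{MB} calls a TD subroutine that outputs the converged cost
at the randomly projected parameter. The proof of the theorem in \cite{MB} uses
the cost at $x_m$ itself. We allow either, and also an error $\eta_m$ that tends
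to $0$ almost surely (a.s.):
\begin{equation}\label{eq:nested}
Y_{m+1}=J(\Gamma_m(x_m))+\eta_m\qquad\text{or}\qquad Y_{m+1}=J(x_m)+\eta_m.
\end{equation}

\noindent\emph{Online form.}
One TD update is made for each update of $n_m$. With
$g_m=(G_m^{x_m}(V_m)-V_m(S_m))^2$,
\begin{align}
V_{m+1}(i)&=V_m(i)+b_mI\{S_m=i\}\bigl(G_m^{x_m}(V_m)-V_m(i)\bigr),
\quad i\in S,\label{eq:V}\\
Y_{m+1}&=Y_{m-1}+b_m(g_m-Y_{m-1}).\label{eq:Y}
\end{align}
Thus each sign of $\Delta_m$ has its own running average. Recursion (8) of
\cite{MB} has $Y_m$ in place of $Y_{m-1}$, and is the subject of
Section~\ref{sec:example}.

\section{Asymptotic Convergence Analysis}

Lemma~\ref{lem:J} computes $J$. Lemma~\ref{lem:avg} records two facts about
averaging, from which Proposition~\ref{prop:fast} deduces that the online form
is an instance of \eqref{eq:nested}. We then recall the DI and prove
Theorem~\ref{thm:main}. For the nested form, the theorem needs only
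Lemma~\ref{lem:J}.

Let $\psi_m=R_m+\gamma V(S_m)-V(S_{m-1})$ be the TD error of the true value
function, and let $\sigma^2=\sum_s d(s)\E_s[\psi_1^2]$.

\begin{lemma}\label{lem:J}
For $k\in D$, $k<L$ and $t\in[0,1]$,
\[
J(k+t)=\sigma^2\bigl(1+\gamma^2+\dots+\gamma^{2(k-1)}+t^q\gamma^{2k}\bigr).
\]
In particular, $J$ is Lipschitz continuous on $\bar D$. It is strictly
increasing if $\sigma^2>0$, and identically zero otherwise.
\end{lemma}

\begin{proof}
By telescoping,
\begin{equation}\label{eq:tele}
M_m(k+t)=\sum_{j=1}^k\gamma^{j-1}\psi_{m+j}+\theta\gamma^k\psi_{m+k+1}.
\end{equation}
The Bellman equation gives $\E[\psi_{j+1}\mid S_0,\dots,S_j]=0$, so the $\psi_j$
are orthogonal. When $S_0$ has distribution $d$, each has second moment
$\sigma^2$. Since $\theta$ is independent of the chain, squaring
\eqref{eq:tele} and taking expectations gives the formula.
\end{proof}

We next turn to the online form. Let $\F_m$ be the $\sigma$-field generated by
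$S_0,\dots,S_m$ and $U_0,\dots,U_{m-1}$. Everything computed in iteration $m$ is
$\F_{m+L}$-measurable.

\begin{lemma}\label{lem:avg}
The following hold.
\begin{itemize}
\item[(a)] Let $u_m$ be uniformly bounded and $\F_{m+L}$-measurable. For every
integer $\tau\ge0$, the series
$\sum_{m\ge\tau} b_m(u_m-\E[u_m\mid\F_{m-\tau}])$ converges a.s.
\item[(b)] Let real sequences satisfy $z_{m+1}=(1-c_m)z_m+c_mv_m+\zeta_m$, where
$0\le c_m\to0$, $\sum c_m=\infty$ and $\sum\zeta_m$ converges. Then
$\limsup|z_m|\le\limsup|v_m|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The terms with $m$ in one residue class modulo $L+\tau$ are the increments
of a martingale, which is bounded in $L^2$ because $\sum b_m^2<\infty$.

(b) Let $r_m=\sum_{l\ge m}\zeta_l$ and $y_m=z_m+r_m$. Then $r_m\to0$ and
$y_{m+1}=(1-c_m)y_m+c_m(v_m+r_m)$. For any $K>\limsup|v_m|$ we eventually have
$(|y_{m+1}|-K)^+\le(1-c_m)(|y_m|-K)^+$. Hence $(|y_m|-K)^+\to0$.
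\end{proof}

\begin{proposition}\label{prop:fast}
In the online form, $V_m\to V$ and $Y_{m+1}-J(x_m)\to0$ a.s.
\end{proposition}

\begin{proof}
If $K\ge\max|R|/(1-\gamma)$ and $\|v\|\le K$, then $|G_m^x(v)|\le K$. Once
$b_m\le1$, the updates \eqref{eq:V} and \eqref{eq:Y} are convex combinations.
So $V_m$, $g_m$ and $Y_m$ are bounded by a deterministic constant. By
\eqref{eq:steps} and \eqref{eq:n}, again with a deterministic constant,
\begin{equation}\label{eq:slow}
|x_m-x_{m-2}|=O(a_m)=o(b_m).
\end{equation}

\emph{The noise.} For fixed $x$, \eqref{eq:tele} gives $\E[M_m(x)\mid\F_m]=0$.
The Markov property gives
\[
\E[M_m(x)^2\mid\F_{m-\tau}]=\sum_s \Pr(S_m=s\mid S_{m-\tau})\,\E_s[M_0(x)^2].
\]
By ergodicity this is within $\rho_\tau$ of $J(x)$, for constants
$\rho_\tau\to0$ that do not depend on $m$ or $x$. Both facts remain true at
$x=x_{m-2(\tau+L)}$, which is $\F_{m-\tau}$-measurable and, by \eqref{eq:slow},
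within $O(a_m)$ of $x_m$. Moreover, by \eqref{eq:tele}, the average of
$|M_m(x)-M_m(x')|$ over $U_m$ is $O(|x-x'|)$, and $U_m$ is independent of the
chain and of $x_0,\dots,x_m$. Writing $M_m=M_m(x_m)$, we conclude that for each
fixed $\tau$,
\begin{equation}\label{eq:noise}
\E[M_m\mid\F_m]\to0,\qquad
\limsup_m\bigl|\E[M_m^2\mid\F_{m-\tau}]-J(x_m)\bigr|\le\rho_\tau .
\end{equation}

\emph{The values.} Let $e_m=V_m-V$. Then $G_m^{x_m}(V_m)-V(S_m)=M_m+v_m$ with
$|v_m|\le\gamma\|e_m\|$. Fix $i\in S$ and put $c_m=b_mI\{S_m=i\}$, so that
\[
e_{m+1}(i)=(1-c_m)e_m(i)+c_m(M_m+v_m).
\]
Apply Lemma~\ref{lem:avg}(a) to $I\{S_m=i\}$, with $\tau$ so large that all
$\tau$-step transition probabilities are positive. This gives $\sum c_m=\infty$.
Applied to $I\{S_m=i\}M_m$ with $\tau=0$, it shows that
$\sum c_m(M_m-\E[M_m\mid\F_m])$ converges. Now Lemma~\ref{lem:avg}(b) and
\eqref{eq:noise} give $\limsup|e_m(i)|\le\gamma\limsup\|e_m\|$ for every $i$.
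As $e_m$ is bounded and $\gamma<1$, it follows that $e_m\to0$.

\emph{The costs.} Consequently $g_m=M_m^2+o(1)$. By \eqref{eq:Y},
\eqref{eq:slow} and the Lipschitz continuity of $J$, the error
$z_m=Y_{m+1}-J(x_m)$ satisfies
\[
z_m=(1-b_m)z_{m-2}+b_m\bigl(M_m^2-J(x_m)+o(1)\bigr).
\]
Fix a parity of $m$. Apply Lemma~\ref{lem:avg}(a) with $u_m=M_m^2$ on that
parity and $u_m=0$ on the other. Then Lemma~\ref{lem:avg}(b) and
\eqref{eq:noise} give $\limsup|z_m|\le\rho_\tau$ along that parity. Let
$\tau\to\infty$.
\end{proof}

If $x_m$ is held at a constant $x$, the same proof, without the separation of
parities, shows that a single running average converges to $J(x)$. So
\eqref{eq:J} is indeed the converged cost that the subroutine returns in the
nested form.

The DI of \cite{MB} is
\begin{equation}\label{eq:DI}
\dot n(t)\in H(n(t)),\qquad n(t)\in\bar D.
\end{equation}
Here $H(x)=\{-\dot J(x)\}$ for $x\notin D$. For $k\in D$, the set $H(k)$ is the
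convex hull of the one-sided limits of $-\dot J$ at $k$, with $0$ included when
$k\in\{1,L\}$ to account for the projection.

\begin{definition}[\cite{BHS}]\label{def:ict}
A nonempty compact set $P$ is \emph{internally chain transitive} for
\eqref{eq:DI} if the following holds for all $x,y\in P$ and $\varepsilon,T>0$.
There is a nonempty finite sequence of solution segments lying in $P$, each of
duration greater than $T$, such that the first starts within $\varepsilon$ of
$x$, each later one starts within $\varepsilon$ of the end of its predecessor,
and the last ends within $\varepsilon$ of $y$.
\end{definition}

A point or compact interval on which $0\in H$ is internally chain transitive,
since constant solutions can be used.

\begin{theorem}\label{thm:main}
Let $\{n_m\}$ be generated by SDPSA in the nested or the online form, with any
$\delta>0$ and step-sizes satisfying \eqref{eq:steps}. Then a.s.\ $n_m\to P$,
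where $P$, the set of limit points of $\{n_m\}$, is internally chain transitive
for \eqref{eq:DI} with either value of $q$. If $\sigma^2>0$, then $P=\{1\}$,
the unique minimizer of $J$.
\end{theorem}

\begin{proof}
In every case we have, a.s.,
\begin{equation}\label{eq:track}
Y_{m+1}=J(x_m)+\xi_m+o(1),
\end{equation}
where the $\xi_m$ are bounded martingale differences. In the first case of
\eqref{eq:nested}, take $q=1$ and $\xi_m=J(\Gamma_m(x_m))-J(x_m)$, which has
conditional mean zero because $J$ is then linear between integers. In the second
case, and in the online form by Proposition~\ref{prop:fast}, take $\xi_m=0$.
Since $\sum a_m^2<\infty$, the tails
$r_m=\delta^{-1}\sum_{l\ge m}a_l\Delta_l\xi_l$ exist and tend to $0$ a.s. Fix a
sample path on which this and \eqref{eq:track} hold. Then $w_m\to0$, so
$n_{m+1}-n_m\to0$ and $P$ is a point or a compact interval.

If $\sigma^2=0$, then $H\equiv\{0\}$ and we are done. Let $\sigma^2>0$. Since
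$0\in H(1)$, it suffices to show that $n_m\to1$. By Lemma~\ref{lem:J}, the
continuous function
\[
h(x)=\frac{J(\bar\Gamma(x+\delta))-J(\bar\Gamma(x-\delta))}{\delta}
\]
is positive on $\bar D$, so $h\ge2c$ for some $c>0$. For even $m$, it follows
from \eqref{eq:track}, $a_{m+1}/a_m\to1$ and $n_{m+1}-n_m\to0$ that
\[
w_m+w_{m+1}=a_m\bigl(h(n_m)+o(1)\bigr)+r_m-r_{m+2}.
\]
Put $z_m=n_m-r_m$, fix $\varepsilon>0$, and let $m$ be even and large. If
$z_m>1+\varepsilon$, neither of the next two updates reaches the lower endpoint
$1$. Projection at $L$ can only lower the iterate, so
$n_{m+2}\le n_m-w_m-w_{m+1}$. Since also $z_{m+2}-z_m\to0$, we obtain
\[
z_{m+2}\le
\begin{cases}
z_m-c\,a_m, & \text{if } z_m>1+\varepsilon,\\
1+2\varepsilon, & \text{if } z_m\le1+\varepsilon.
\end{cases}
\]
The sum of $a_m$ over even $m$ diverges and $z_m$ is bounded, so the second case
must occur. From then on, $z_m\le1+2\varepsilon$ for all even $m$, by induction.
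As $\varepsilon$ is arbitrary, $r_m\to0$ and $n_{m+1}-n_m\to0$, we have
$n_m\to1$.
\end{proof}

\begin{remark}
For $q=2$, Lemma~\ref{lem:J} shows that the right derivative of $J$ vanishes at
each integer $k<L$. Every singleton in $D$ is therefore internally chain
transitive. So chain transitivity alone does not give convergence to an optimal
$n$, whereas the last assertion of Theorem~\ref{thm:main} does.
\end{remark}

\section{A Counterexample for a Single Average}\label{sec:example}

Suppose that \eqref{eq:Y} is replaced by the recursion printed in \cite{MB},
\begin{equation}\label{eq:single}
Y_{m+1}=Y_m+b_m(g_m-Y_m).
\end{equation}
This average moves by $O(b_m)$ per iteration, so it cannot follow a target that
alternates between two different values. Consecutive updates of $n_m$ then
almost cancel, and the iterates can stall.

\begin{proposition}\label{prop:counter}
For every $\delta>0$ there are an ergodic chain, initial values and step-sizes
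satisfying \eqref{eq:steps} such that, under \eqref{eq:n}, \eqref{eq:V} and
\eqref{eq:single}, $n_m$ converges on every sample path to a point that lies in
no internally chain transitive set of \eqref{eq:DI}. This holds for both values
of $q$, and whether the returns are evaluated at $x_m$ or at $n_m$.
\end{proposition}

\begin{proof}
Let the $S_m$ be independent and uniform on $\{-1,1\}$, with $R_m=S_m$,
$\gamma=1/2$ and $L=2$. Then $V=0$ and $J(1+t)=1+t^q/4$. Take $n_0=2$, $V_0=0$,
$Y_0=0$ and
\[
b_m=(m+1)^{-2/3},\qquad a_0=0.4\,\delta,\qquad
a_m=\frac{\delta}{1000\,m}\quad(m\ge1).
\]
Then $Y_1=(S_1+S_2/2)^2\in\{1/4,9/4\}$, so $n_1\in\{1.9,1.1\}$. By induction,
$\|V_m\|\le2$ and $g_m,Y_m\in[0,16]$. Hence $|Y_{m+2}-Y_{m+1}|\le16\,b_{m+1}$,
and for $m\ge1$,
\[
|w_m|\le\frac{0.016}{m},\qquad
|w_m+w_{m+1}|\le0.016\Bigl(\frac1m-\frac1{m+1}+\frac1{(m+1)^{5/3}}\Bigr).
\]
Grouping terms in pairs, we see that $\sum_{m\ge1}w_m$ converges and that its
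partial sums are at most $0.016\,(1+3/2+1)=0.056$ in absolute value. Thus the
projection in \eqref{eq:n} never acts, and $n_m\to n_\infty\in[1.04,1.96]$.

All values of $H$ are nonpositive, and they are at most $-0.01$ on $[1.02,2)$.
So a solution of \eqref{eq:DI} starting in $[1,1.97]$ lies in $[1,1.02]$ at all
times after $T=100$. With this $T$ and $\varepsilon=0.01$, every segment of a
chain from $n_\infty$ as in Definition~\ref{def:ict} ends in $[1,1.02]$. No such
chain returns to within $\varepsilon$ of $n_\infty$.
\end{proof}

The step of \cite{MB} that fails for \eqref{eq:single} is its Proposition~1(a),
the claim that the average tracks $J(x_m)$. Proposition~\ref{prop:fast} proves
this property for \eqref{eq:Y}.

\section{Conclusions}

The convergence theorem for SDPSA follows from the orthogonality of TD errors
and an estimate for two consecutive updates. It holds for the nested algorithm,
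and for the online algorithm when each sign of the perturbation has its own cost
average. It can fail when the average is shared.

The proof also shows that, with diminishing step-sizes, the long-run variance is
always minimized at $n=1$. The experiments of \cite{MB}, which select larger
values of $n$, use a constant TD step-size and finitely many episodes per call,
and so lie outside the theorem. An analysis of that regime would have to keep
the error of the value estimates in the objective.

\end{document}
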